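\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{Detection of objects by site percolation\\ and a two-point inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Langovoy and Wittich that the percolation test for an object in a noisy image runs in linear time and has exponentially small errors of both kinds. Both error bounds are derived from one inequality for a single pixel, by induction on the number of pixels. The proof covers all the noise levels of the original theorem, and takes from percolation theory only the definition of the critical probability.

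\medskip\noindent
\textbf{Keywords:} image analysis, signal detection, site percolation, exponential decay, two-point inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper gives an elementary proof of the main theorem of \citet{LWa}. Their test thresholds a noisy image and reports an object when a large black cluster appears. The theorem says that, if the threshold makes the background subcritical and the object supercritical, then both error probabilities are exponentially small.

The original proof quotes two substantial results, and so do the versions in \citet{LWb,LWc}. The first is the exponential decay of the subcritical cluster volume \citep{AN,Men,AB}. Shorter proofs of subcritical decay were found by \citet{DT} for the radius, and by \citet{Hut} and \citet{Van} for the volume. The second result is an exponential bound on the probability that a supercritical square is not crossed. The usual route to it passes through planar duality, exponential decay on the matching lattice, and the fact that the two critical probabilities add up to one \citep{Kes}. Approaches to the supercritical phase without duality \citep{GM,DERST} also take considerable work. The same test was studied independently, and in more detail, by \citet{AG}, again on the basis of quoted percolation theorems.

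We use none of these results. Write $\E_p$ for the expectation when pixels are independently black with probability $p$. For $q<p$ we prove
\[
\E_p[f]\;\E_q[1/f]\le 1
\]
for two functions $f$, by removing one pixel at a time. Taking $f$ exponential in the size of a cluster bounds the probability of false detection. Taking $f$ exponential in the number of pixels that lie in large clusters bounds the probability of missing the object. The test needs only a large cluster, not a crossing, so the crossing estimate and the theory behind it drop out.

Two earlier works are close to our argument. The form of the inequality and the induction on coordinates come from \citet[Section 2.3]{Tal}. In particular, our estimate (\ref{eq:miss}) could also be deduced from his Theorem 2.3.4. In the subcritical part, the choice of parameters (\ref{eq:s}) and the use of Harris' inequality in (\ref{eq:ratio}) are taken from \citet{Van}, whose proof of volume decay is the simplest earlier one that we know. He introduces a ghost field and an exploration process, estimates conditional probabilities of pivotality, and deduces a stochastic domination. That domination gives more than is needed here, and implies the bond analogue of our claim (\ref{eq:claim}) for a single cluster. Our contribution is to replace these constructions by the short computation in Lemma \ref{lem:two}, and to show that the same computation settles the supercritical part.

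Sections \ref{sec:frame}--\ref{sec:thr} recall the assumptions, the model and the thresholding. The algorithm and the main result, Theorem \ref{thm:main}, are stated in Section \ref{sec:det}. Section \ref{sec:proofs} contains the entire proof.

\section{Basic framework}\label{sec:frame}

We keep the assumptions of \citet{LWa}.

\begin{itemize}
\item[$\langle\mathbf{A1}\rangle$] The data consist of one real number for each pixel of the screen $\Lambda_N=\{1,\dots,N\}^2$.
\item[$\langle\mathbf{A2}\rangle$] The true image takes the value $1$ (black) on the object and $0$ (white) elsewhere.
\item[$\langle\mathbf{A3}\rangle$] The noise variables at different pixels are independent and have the same known distribution.
\end{itemize}

\section{Statistical model}\label{sec:model}

Let $Im_x\in\{0,1\}$ be the true value at the pixel $x$. The observations are
\begin{equation}\label{eq:model}
Y_x=Im_x+\sigma\varepsilon_x,\qquad x\in\Lambda_N,
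\end{equation}
where $\sigma>0$ is the noise level and the $\varepsilon_x$ are independent, with a fixed distribution function $F(y)=P(\varepsilon_x<y)$. The original model normalizes $\varepsilon_x$ to have mean $0$ and variance $1$. We shall need no moment or continuity assumption.

\section{Thresholding and graphs of images}\label{sec:thr}

We regard pixels as sites of the lattice $\Z^2$, and write $\Gamma(v)$ for the set of the four neighbours of $v$. A \emph{colouring} of $V\subset\Z^2$ is an element of $\{0,1\}^V$, with $1$ for black. The \emph{clusters of $V$} are the connected components of the graph induced by the black sites of $V$. For $A\subset\Z^2$, let $C_V(A)$ be the union of the clusters of $V$ that meet $A$. This set can only grow when $V$ is enlarged or a site is turned black, and
\begin{equation}\label{eq:union}
C_V(A\cup B)=C_V(A)\cup C_V(B).
\end{equation}

Under the measure $P_p$, with expectation $\E_p$, the sites are independently black with probability $p$. The percolation probability and the critical probability are
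\[
\pi(p)=P_p\bigl(|C_{\Z^2}(\{0\})|=\infty\bigr),\qquad p_c=\inf\{p:\pi(p)>0\}.
\]

\emph{Thresholding at the level $\theta$} colours the pixel $x$ black if $Y_x\ge\theta$, and white otherwise. By (\ref{eq:model}) the resulting colours are independent. A pixel of the background, respectively of the object, becomes black with probability
\[
p_{out}=1-F\Bigl(\frac{\theta}{\sigma}\Bigr),\qquad\text{respectively}\qquad
p_{im}=1-F\Bigl(\frac{\theta-1}{\sigma}\Bigr).
\]

\begin{definition}
The noise level $\sigma$ is \emph{1-small} if there is a $\theta\in\mathbb{R}$ for which
\begin{equation}\label{eq:small}
p_{out}<p_c<p_{im}.
\end{equation}
\end{definition}

Using the right-continuous version of $F$ gives the same 1-small levels, since the inequalities are strict and $\theta$ may be moved slightly.

\section{Object detection}\label{sec:det}

The null hypothesis is that the true image is entirely white. Fix a sequence of admissible false detection rates $\alpha(N)\in(0,1)$ and a sequence of sizes $0<\varphi_{im}(N)\le N$. The assumptions on the size of the object are as follows.

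\begin{itemize}
\item[$\langle\mathbf{D1}\rangle$] The object, when present, contains a square with a side of at least $\varphi_{im}(N)$ pixels, and $\log(1/\alpha(N))/\varphi_{im}(N)\to0$ as $N\to\infty$.
\item[$\langle\mathbf{D2}\rangle$] $\varphi_{im}(N)/\log N\to\infty$ as $N\to\infty$.
\end{itemize}

\noindent\textbf{Algorithm 1} \citep{LWa}.
\begin{itemize}
\item Step 0. Select a level $\theta=\theta(\sigma)$ satisfying (\ref{eq:small}).
\item Step 1. Threshold the observations at the level $\theta$.
\item Step 2. Explore the clusters of $\Lambda_N$ by depth-first search. Stop when one with at least $\varphi_{im}(N)$ pixels is found, or when none is left.
\item Step 3. Report an object if such a cluster was found, and no object otherwise.
\end{itemize}

\begin{theorem}[Langovoy and Wittich]\label{thm:main}
Assume $\langle D1\rangle$ and $\langle D2\rangle$, and let the noise level $\sigma$ be 1-small. There are constants $C_1(\sigma)>0$, $C_2(\sigma)>0$ and $N(\sigma)\in\mathbb{N}$ with the following properties.
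\begin{enumerate}
\item The running time of Algorithm 1 is $O(N^2)$.
\item For every $N$, an object that is present is detected with probability at least $1-\exp(-C_1(\sigma)\varphi_{im}(N))$.
\item For $N>N(\sigma)$, a false detection has probability at most
\[
\min\bigl\{\alpha(N),\ \exp(-C_2(\sigma)\varphi_{im}(N))\bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
As in the original statement, $F$ and the sequences $\alpha$ and $\varphi_{im}$ are fixed in advance, and $\theta$ is regarded as a function of $\sigma$. Any level satisfying (\ref{eq:small}) is allowed, including the optimized ones proposed by \citet{LWa}. The constant $C_1$ depends only on $p_{im}$, and $C_2$ only on $p_{out}$. The two sequences enter only through $N(\sigma)$, the index beyond which condition (\ref{eq:large}) below holds.
\end{remark}

\section{Proofs}\label{sec:proofs}

The proof of Theorem \ref{thm:main} has three parts. The auxiliary results are proved where they are first needed.

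\medskip
\noindent\textbf{Part I. Complexity.} Step 0 does not depend on $N$, and Step 1 makes $N^2$ comparisons. Depth-first search handles each vertex and each edge a bounded number of times \citep{Tar}, and the screen has $N^2$ vertices and fewer than $2N^2$ edges. This proves assertion 1.

\medskip
\noindent\textbf{Part II. False detection.} Assertion 3 will follow from the next theorem and a union bound.

\begin{theorem}\label{thm:sub}
For every $q\in[0,p_c)$ there is an $s\in(0,1)$ such that
\[
\E_q\bigl[s^{-|C_V(\{x\})|}\bigr]\le2\qquad\text{for all finite $V\subset\Z^2$ and all $x\in V$.}
\]
\end{theorem}

We prepare two lemmas, which also serve in Part III. Let $f$ be a function of the colouring of a finite set $V$, and let $v\in V$. The \emph{sections} $f_0$ and $f_1$ of $f$ at $v$ are the functions of the colouring of $V\setminus\{v\}$ obtained by making $v$ white and black, respectively. Thus $\E_pf=(1-p)\E_pf_0+p\,\E_pf_1$. The first lemma is the inequality of \citet{Har}, and we include its standard proof.

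\begin{lemma}\label{lem:harris}
If $f$ and $g$ are both increasing, or both decreasing, functions on $\{0,1\}^V$, then $\E_p[fg]\ge\E_pf\;\E_pg$.
\end{lemma}

\begin{proof} (Lemma \ref{lem:harris}):
We use induction on $|V|$, the case $V=\emptyset$ being trivial. Take sections at any site and put $a_i=\E_pf_i$, $b_i=\E_pg_i$. Then
\[
\E_p[fg]\ge(1-p)a_0b_0+pa_1b_1=\E_pf\;\E_pg+p(1-p)(a_1-a_0)(b_1-b_0),
\]
and the last term is nonnegative.
\end{proof}

\begin{definition}
Given $0\le q<p\le1$, a function $f:\{0,1\}^V\to(0,\infty)$ is \emph{good} if $\E_p[f]\;\E_q[1/f]\le1$.
\end{definition}

Positive constants are good, and so are positive multiples of good functions.

\begin{lemma}[Two-point inequality]\label{lem:two}
If the sections $f_0,f_1$ of $f$ at some site are good, and the ratio $t=\E_pf_1/\E_pf_0$ lies in $[q/p,1]$, then $f$ is good.
\end{lemma}

\begin{proof} (Lemma \ref{lem:two}):
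Rescale $f$ so that $\E_pf_0=1$ and $\E_pf_1=t$. Then $\E_pf=1-p(1-t)$, while
\[
\E_q[1/f]\le(1-q)+\frac qt=1+\frac qt\,(1-t)\le1+p(1-t).
\]
The product is at most $1-p^2(1-t)^2\le1$.
\end{proof}

\begin{proof} (Theorem \ref{thm:sub}):
Fix $p\in(q,p_c)$. Under $P_p$ all clusters of $\Z^2$ are almost surely finite. Hence, by dominated convergence, any $s\in(0,1)$ close enough to $1$ satisfies
\begin{equation}\label{eq:s}
m:=\E_p\bigl[s^{1+|C_{\Z^2}(\Gamma(0))|}\bigr]\ge\max\{q/p,\,1/2\}.
\end{equation}
We show by induction on $|V|$ that
\begin{equation}\label{eq:claim}
f=s^{|C_V(A)|}\ \text{ is good for every }A\subset\Z^2.
\end{equation}
If $A\cap V=\emptyset$, then $f=1$. Otherwise take $v\in A\cap V$ and put $W=V\setminus\{v\}$. When $v$ is black, its cluster consists of $v$ and the clusters of $W$ that meet $\Gamma(v)$. So the sections of $f$ at $v$ are
\[
f_0=s^{|C_W(A)|},\qquad f_1=s\cdot s^{|C_W(A\cup\Gamma(v))|},
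\]
and both are good by the induction hypothesis. Put $g=s^{1+|C_W(\Gamma(v))|}$. By (\ref{eq:union}) we have $f_0\ge f_1\ge f_0\,g$. The functions $f_0$ and $g$ are decreasing, and $\E_pg\ge m$ because $C_W(\Gamma(v))\subset C_{\Z^2}(\Gamma(v))$. Lemma \ref{lem:harris} therefore gives
\begin{equation}\label{eq:ratio}
\E_pf_0\ \ge\ \E_pf_1\ \ge\ \E_pf_0\;\E_pg\ \ge\ \frac qp\,\E_pf_0 .
\end{equation}
By Lemma \ref{lem:two}, $f$ is good, and (\ref{eq:claim}) is proved.

Now take $A=\{x\}$. Since $C_V(\{x\})\subset\{x\}\cup C_{\Z^2}(\Gamma(x))$, we have $\E_pf\ge m\ge1/2$. As $f$ is good, $\E_q[1/f]\le2$.
\end{proof}

If there is no object, the thresholded screen has the law $P_{p_{out}}$. Take $s$ from Theorem \ref{thm:sub} with $q=p_{out}$, and put $C_2=\frac12\log(1/s)$. By Markov's inequality and a union bound over the $N^2$ pixels, a false detection has probability at most $2N^2\exp(-2C_2\varphi_{im}(N))$. By $\langle D1\rangle$ and $\langle D2\rangle$, all sufficiently large $N$ satisfy
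\begin{equation}\label{eq:large}
C_2\,\varphi_{im}(N)\ge\max\bigl\{\log(2N^2),\ \log(1/\alpha(N))\bigr\}.
\end{equation}
For these $N$,
\[
2N^2\exp(-2C_2\varphi_{im}(N))\le\exp(-C_2\varphi_{im}(N))\le\alpha(N),
\]
which is assertion 3.

\medskip
\noindent\textbf{Part III. True detection.} Here it is enough to look inside one square.

\begin{theorem}\label{thm:super}
For every $p\in(p_c,1]$ there is a $c>0$ such that, for all $n\ge1$ and every square $Q$ of $n\times n$ sites,
\[
P_p(\text{no cluster of $Q$ has at least $n$ sites})\le e^{-cn}.
\]
\end{theorem}

\begin{proof} (Theorem \ref{thm:super}):
Fix $q\in(0,p)$ with $\pi(q)>0$. Call a cluster of $Q$ \emph{large} if it has at least $n$ sites, and let $Z$ be the number of sites in large clusters. Turning one site black joins it to at most four clusters, and those that were not already large have at most $n-1$ sites each. So $Z$ increases by an amount between $0$ and $4n$, and the function
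\[
f=(q/p)^{Z/(4n)}
\]
is multiplied by a factor in $[q/p,1]$.

Every positive function with this property is good, by induction on the number of sites. Indeed, its sections have the same property and satisfy $(q/p)f_0\le f_1\le f_0$, so Lemma \ref{lem:two} applies. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:miss}
P_p(Z=0)\le\E_pf\le\frac1{\E_q[1/f]}\le(q/p)^{\E_q[Z]/(4n)}.
\end{equation}
It remains to check that
\begin{equation}\label{eq:mean}
\E_q[Z]\ge\delta n^2/9,\qquad\text{where }\delta=(\pi(q)/4)^4,
\end{equation}
for then the theorem holds with $c=\frac{\delta}{36}\log(p/q)$.

If $n\le2$, each site lies in a large cluster with $P_q$-probability at least $q^2\ge\pi(q)^2\ge\delta$, and (\ref{eq:mean}) follows. Let $n\ge3$ and $r=\lfloor n/3\rfloor\ge1$. There are $(n-2r)^2\ge n^2/9$ sites $x$ for which the box $B=x+\{-r,\dots,r\}^2$ lies in $Q$. Fix one of them. If $x$ is in an infinite cluster of $\Z^2$, then $C_B(\{x\})$ meets a side of $B$. By symmetry, it meets any given side with $P_q$-probability at least $\pi(q)/4$. By Lemma \ref{lem:harris}, it meets all four sides with probability at least $\delta$. In that case a spanning tree of $C_B(\{x\})$ has at least $2r$ horizontal and $2r$ vertical edges, and hence at least $4r+1\ge3r+2\ge n$ sites. So $x$ lies in a large cluster with probability at least $\delta$. Summing over $x$ gives (\ref{eq:mean}).
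\end{proof}

If an object is present, then by $\langle D1\rangle$ it contains a square $Q$ of side $n=\lceil\varphi_{im}(N)\rceil$. The thresholded colouring of $Q$ has the law $P_{p_{im}}$, and each cluster of $Q$ is contained in a cluster of the screen. Let $C_1$ be the constant $c$ of Theorem \ref{thm:super} for $p=p_{im}$. The object is then missed with probability at most $e^{-C_1n}\le\exp(-C_1\varphi_{im}(N))$. This is assertion 2, and the proof of Theorem \ref{thm:main} is complete. \qed

\begin{thebibliography}{99}

\bibitem[Aizenman and Barsky(1987)]{AB}
M.~Aizenman and D.~J. Barsky. Sharpness of the phase transition in percolation models. \emph{Comm. Math. Phys.}, 108:489--526, 1987.

\bibitem[Aizenman and Newman(1984)]{AN}
M.~Aizenman and C.~M. Newman. Tree graph inequalities and critical behavior in percolation models. \emph{J. Stat. Phys.}, 36:107--143, 1984.

\bibitem[Arias-Castro and Grimmett(2013)]{AG}
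E.~Arias-Castro and G.~R. Grimmett. Cluster detection in networks using percolation. \emph{Bernoulli}, 19(2):676--719, 2013.

\bibitem[Diskin et~al.(2026)]{DERST}
S.~Diskin, P.~Easo, R.~R. Radhakrishnan, B.~Sudakov and V.~Tassion. Supercritical sharpness of percolation. arXiv:2603.03257, 2026.

\bibitem[Duminil-Copin and Tassion(2016)]{DT}
H.~Duminil-Copin and V.~Tassion. A new proof of the sharpness of the phase transition for Bernoulli percolation on $\Z^d$. \emph{Enseign. Math.}, 62:199--206, 2016.

\bibitem[Grimmett and Marstrand(1990)]{GM}
G.~R. Grimmett and J.~M. Marstrand. The supercritical phase of percolation is well behaved. \emph{Proc. Roy. Soc. London Ser. A}, 430:439--457, 1990.

\bibitem[Harris(1960)]{Har}
T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem[Hutchcroft(2020)]{Hut}
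T.~Hutchcroft. New critical exponent inequalities for percolation and the random cluster model. \emph{Probab. Math. Phys.}, 1:147--165, 2020.

\bibitem[Kesten(1982)]{Kes}
H.~Kesten. \emph{Percolation Theory for Mathematicians}. Birkh\"auser, Boston, 1982.

\bibitem[Langovoy and Wittich(2011a)]{LWa}
M.~Langovoy and O.~Wittich. Detection of objects in noisy images and site percolation on square lattices. arXiv:1102.4803, 2011a.

\bibitem[Langovoy and Wittich(2011b)]{LWb}
M.~Langovoy and O.~Wittich. Randomized algorithms for statistical image analysis and site percolation on square lattices. arXiv:1102.5014, 2011b.

\bibitem[Langovoy and Wittich(2011c)]{LWc}
M.~Langovoy and O.~Wittich. Robust nonparametric detection of objects in noisy images. arXiv:1102.4811, 2011c.

\bibitem[Menshikov(1986)]{Men}
M.~V. Menshikov. Coincidence of critical points in percolation problems. \emph{Soviet Math. Dokl.}, 33:856--859, 1986.

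\bibitem[Talagrand(1995)]{Tal}
M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81:73--205, 1995.

\bibitem[Tarjan(1972)]{Tar}
R.~Tarjan. Depth-first search and linear graph algorithms. \emph{SIAM J. Comput.}, 1(2):146--160, 1972.

\bibitem[Vanneuville(2025)]{Van}
H.~Vanneuville. Exponential decay of the volume for Bernoulli percolation: a proof via stochastic comparison. \emph{Ann. H. Lebesgue}, 8:101--112, 2025.

\end{thebibliography}

\end{document}
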